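\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\tp}{^\top}
\newcommand{\m}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Linear quadratic control via linear programming:
a short proof that the exact feasible region is bounded
if and only if the system is reachable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear programming (LP) approach to the deterministic,
discrete-time linear quadratic regulator, one optimizes over the
quadratic $q$-functions that satisfy the Bellman inequality. Falconi,
Martinelli and Lygeros showed that, for a positive semidefinite stage
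cost and a stable discounted open loop, this feasible region is bounded
if and only if the system is reachable. We give a short and elementary
proof, which does not need the stability assumption. Sufficiency comes
from summing the Bellman inequality along a trajectory that leaves the
origin and returns to it, as in Willems' theory of dissipative systems.
Necessity comes from a single unreachable eigenvector. For reachable
systems, the proof also exhibits finitely many constraints that already
bound the region.
\end{abstract}

\begin{IEEEkeywords}
Approximate dynamic programming, linear programming, linear quadratic
regulator, reachability
\end{IEEEkeywords}

\section{Introduction}

\subsection{Literature review}

Dynamic programming reduces an optimal control problem to a fixed-point
equation \cite{Bellman}. Manne observed that such an equation can be
solved by a linear program \cite{Manne}. De Farias and Van Roy later
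analyzed the errors caused by restricting the function class and by
sampling the constraints \cite{dFVR03,dFVR04}. Cogill and co-authors
wrote the program in terms of $q$-functions \cite{Cogill}, which is the
form suited to model-free control.

A program of this kind is useful only if its value is finite. Lu, Mehta,
Meyn and Neu proved that, under an ergodicity assumption and a rank
condition, a long enough trajectory gives a bounded feasible region
\cite{Lu}. Their argument produces from an unbounded region a function
that is monotone along the data. Falconi, Martinelli and Lygeros
\cite{FML} studied the linear quadratic regulator (LQR) in detail. They
related boundedness of the exact feasible region to reachability, and
they designed datasets and objectives for policy evaluation. The design
of objectives was extended to nonlinear systems and polynomial features
in \cite{Moment}.

Related questions are classical for Riccati inequalities. Willems bounded
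their solutions, and storage functions in general, by the costs of
trajectories that start or end at a reference state
\cite{Willems71,Willems72}. For continuous-time Riccati inequalities
whose associated equation is solvable, Dilip and Pillai showed that the
solution set is bounded exactly when the system is controllable
\cite{DP}. They build unbounded families of solutions from uncontrollable
modes.

\subsection{Motivations}

Our subject is the main structural theorem of \cite{FML}, Theorem~2
there.\footnote{Theorem numbers and comments on proofs refer to the arXiv
version of October 2023. We have not compared them with the journal
version.} It states that, if $\rho(A)<1/\sqrt\gamma$, the feasible region
of the exact LP for the optimal $q$-function is bounded if and only if
$(A,B)$ is reachable.

The only earlier proof known to us is the one in \cite{FML}. It splits
the unknown matrix into three blocks and bounds them one at a time. Upper
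bounds come from a Lyapunov series. The lower bound on the state block
uses a spectral splitting and an auxiliary lemma, which is proved by
compactness of the orthogonal group and an induction on the powers of
$A$. The off-diagonal block requires generalized Schur complements and
pseudoinverses. All of these steps can be dropped if one bounds the
\emph{values} of the $q$-function instead of the blocks of its matrix.

\subsection{Outline and Contributions}

Section~\ref{sec:back} recalls the feasible region. In
Section~\ref{sec:exact} we prove the theorem, for every matrix $A$. The
proof uses a telescoping sum, an eigenvector, and two textbook facts on
reachability that are proved in the Appendix. The summation is Willems'
idea, and the eigenvector is that of the Hautus test \cite{Hautus}. Our
contribution is to show that these two devices, applied to state-action
pairs, give the whole theorem.

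Section~\ref{sec:sampled} applies the same summation to datasets made of
trajectories from the origin to the origin. For completeness,
Section~\ref{sec:policy} gives a joint proof of the two algorithmic
guarantees \cite[Theorems~3 and~4]{FML}. The remaining theorem of that
paper, \cite[Theorem~1]{FML}, is a direct instance of LP duality. We
neither use it nor claim to simplify it.

\subsection{Notation}

We write $\Sbb^k$ for the real symmetric $k\times k$ matrices, $\succeq$
and $\succ$ for the semidefinite order, $\rho(\cdot)$ for the spectral
radius, and $e_i$ for the standard basis vectors. A state-action pair is
a column vector $z=(x,u)\in\R^{n+m}$. We set
$r=\dim\Sbb^{n+m}=(n+m)(n+m+1)/2$.

\section{Background on the Linear Programming Approach}\label{sec:back}

Consider the system
\[
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^n,\ u_t\in\R^m,
\]
with discount factor $\gamma\in(0,1]$ and stage cost $l(z)=z\tp Lz$,
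where $L\succeq0$. The pair $(A,B)$ is \emph{reachable} if
$\m{B&AB&\cdots&A^{n-1}B}$ has rank $n$.

The exact LP for the optimal $q$-function maximizes a linear functional
of $q(z)=z\tp Qz$ over the region $\Fc^*$ of all $Q\in\Sbb^{n+m}$ with
\begin{equation}\label{eq:lmi}
\m{L-Q&0\\0&0}+\gamma\m{A&B&0\\0&0&I}\tp Q\m{A&B&0\\0&0&I}\succeq0 .
\end{equation}
Write $z\to z'$, and call this a \emph{transition}, if $z=(x,u)$ and
$z'=(Ax+Bu,w)$ for some $w\in\R^m$. Evaluating the quadratic form in
\eqref{eq:lmi} at $(x,u,w)$ shows that $Q\in\Fc^*$ if and only if the
Bellman inequality
\begin{equation}\label{eq:bell}
q(z)-\gamma q(z')\le l(z)
\end{equation}
holds for every transition $z\to z'$.

\section{Linear Quadratic Regulator Problem}

\subsection{Exact linear program}\label{sec:exact}

\begin{theorem}\label{th:main}
Let $\gamma\in(0,1]$ and $L\succeq0$, and let $A$, $B$ be arbitrary. The
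region $\Fc^*$ is bounded if and only if $(A,B)$ is reachable.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $(A,B)$ be reachable and fix $z=(x,u)$. Starting
from the pair $(0,0)$, steer the state to $x$, apply $u$, steer the state
back to $0$, and end with the input $0$. By Lemma~\ref{lem:reach} each
steering takes $n$ steps, so with $k=n+1$ we obtain
\begin{equation}\label{eq:loop}
0=z_{-k}\to\cdots\to z_0=z\to\cdots\to z_k=0 .
\end{equation}
For every $Q\in\Fc^*$, inequality \eqref{eq:bell} gives
\[
\gamma^tq(z_t)-\gamma^{t+1}q(z_{t+1})\le\gamma^tl(z_t).
\]
Sum this over $-k\le t<0$, and separately over $0\le t<k$. Both sums
telescope and $q(0)=0$, so
\begin{equation}\label{eq:sandwich}
-\sum_{t=-k}^{-1}\gamma^tl(z_t)\;\le\;q(z)\;\le\;
\sum_{t=0}^{k-1}\gamma^tl(z_t).
\end{equation}
Neither bound depends on $Q$. Hence every entry
$Q_{ij}=\frac14\big(q(e_i+e_j)-q(e_i-e_j)\big)$ is bounded on $\Fc^*$.

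\emph{Necessity.} Let $(A,B)$ be unreachable. By Lemma~\ref{lem:reach}
there are $\mu\in\mathbb C$ and a nonzero $v\in\mathbb C^n$ with
$v\tp A=\mu v\tp$ and $v\tp B=0$. Then $h(x,u)=|v\tp x|^2$ is a nonzero
real quadratic form, and $h(z')=|\mu|^2h(z)$ whenever $z\to z'$. For
$q=sh$ with $s\in\R$, inequality \eqref{eq:bell} therefore reads
\[
s\,(1-\gamma|\mu|^2)\,h(z)\le l(z).
\]
Since $h,l\ge0$, this holds whenever $s(1-\gamma|\mu|^2)\le0$. Thus
$\Fc^*$ contains a half-line.
\end{proof}

Restricting to $\rho(A)<1/\sqrt\gamma$ gives \cite[Theorem~2]{FML}. The
standing assumption of that paper that the input block $L_2$ of $L$ is
positive definite is not needed either. For $\gamma=1$, inequality
\eqref{eq:bell} says that $-q$ is a storage function, of indefinite sign,
for the supply rate $l$. The two bounds in \eqref{eq:sandwich} then
correspond to Willems' required supply and available storage. We need no
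optimal trajectories, because any one trajectory \eqref{eq:loop} will do.

The lower bound in \eqref{eq:sandwich} also bypasses a delicate step of
the earlier proof. There, the part of the state block $Q_1$ carried by
eigenvectors outside $\ker B\tp$ is bounded below using
$B\tp Q_1B+L_2\succeq0$ and an upper bound on $Q_1$. These two facts
alone give no uniform bound. For $n=2$, $B=e_1$ and $L_2=1$, the matrices
$Q_1=-yy\tp$ with $y=(1,s)$ satisfy both for every $s$, although
$y\notin\ker B\tp$.

\subsection{Approximate linear program for $q^*$}\label{sec:sampled}

The proof above uses only finitely many constraints, and this has a
consequence for sampled programs. Call a finite chain of transitions from
$0$ to $0$ a \emph{loop}. For a finite set $D$ of transitions, let
$\Fc_D$ be the polyhedron of all $Q$ that satisfy \eqref{eq:bell} on $D$.

\begin{corollary}\label{cor:loops}
Let $D$ consist of the transitions of finitely many loops. Then $\Fc_D$
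is bounded if and only if the matrices $zz\tp$, with $z$ visited by these
loops, span $\Sbb^{n+m}$. If $(A,B)$ is reachable, there is such a $D$
with $\Fc_D$ bounded and at most $2(n+1)r$ transitions.
\end{corollary}

\begin{proof}
The derivation of \eqref{eq:sandwich} does not require the two parts of
the loop to have equal length. It therefore bounds $q(z)=\tr(Qzz\tp)$ on
$\Fc_D$ for every visited $z$. If the matrices $zz\tp$ span, this bounds
$Q$. If they do not, some nonzero $H\in\Sbb^{n+m}$ has $z\tp Hz=0$ at all
visited $z$, and then $sH\in\Fc_D$ for all $s\in\R$. For the last claim,
take the loops \eqref{eq:loop} through the $r$ points $z=e_i+e_j$ with
$i\le j$, whose matrices $zz\tp$ span $\Sbb^{n+m}$.
\end{proof}

The spanning condition can be checked from the data. Producing loops,
however, requires the ability to steer the system to the origin, so the
corollary is not a model-free experiment design.

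\subsection{Approximate linear program for $q_\pi$}\label{sec:policy}

Fix a policy $\pi(x)=Kx$ with $\rho(A+BK)<1/\sqrt\gamma$, and let
$A_K=\m{I\\K}\m{A&B}$. A sample $z_i$ yields the successor $A_Kz_i$ and
the cost $l_i=l(z_i)$. Set
\[
T(Z)=Z-\gamma A_KZA_K\tp,\qquad M_i=T(z_iz_i\tp).
\]
The sampled program for policy evaluation is
\begin{equation}\label{eq:lp}
\sup_Q\ \tr(QC)\quad\text{s.t.}\quad\tr(QM_i)\le l_i,\ \ i=1,\dots,N.
\end{equation}

Both algorithms of \cite{FML} start from a matrix $W\succ0$ and $r$
samples for which $M_1,\dots,M_r$ is a basis of $\Sbb^{n+m}$. They solve
$\sum_{i\le r}p_iM_i=W$ and form $P=\sum_{i\le r}p_iz_iz_i\tp$. Then they
add $n+m$ samples and choose $C$, as follows.
\begin{itemize}
\item Algorithm~1 adds the columns of $P^{1/2}$ and takes any
$C=\sum_i\lambda_iM_i\succ0$ with all $\lambda_i\ge0$.
\item Algorithm~2 adds an orthonormal eigenbasis of $P$ and takes
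$C=W+\sum_i\varepsilon_iM_i$ with small $\varepsilon_i>0$.
\end{itemize}
The next proof follows the reasoning of \cite{FML}, with the change of
coordinates and the appeal to duality removed.

\begin{propo}[{\cite[Theorems~3 and~4]{FML}}]
Under the assumptions of this subsection, both algorithms are well
defined and give a finite value in \eqref{eq:lp}.
\end{propo}

\begin{proof}
By linearity, $T(P)=W$. The matrices $A_K$ and $A+BK$ are products of the
same two factors in opposite orders, so they have the same spectral
radius. Iterating $P=W+\gamma A_KPA_K\tp$ therefore gives
\[
P=\sum_{j\ge0}\gamma^jA_K^jW(A_K\tp)^j\succ0 .
\]
In both algorithms the added samples thus satisfy
$P=\sum_{i>r}d_iz_iz_i\tp$ with $d_i>0$. Applying $T$ yields
$W=\sum_{i>r}d_iM_i$. Hence $C=W$ is an admissible choice in Algorithm~1,
and both algorithms return $C=\sum_i\lambda_iM_i$ with $\lambda_i\ge0$.
Every feasible $Q$ then satisfies $\tr(QC)\le\sum_i\lambda_il_i$, and
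$Q=0$ is feasible.
\end{proof}

\section{Conclusions}

A feasible quadratic $q$-function is bounded above by the cost of going
to the origin, and below by minus the cost of coming from it.
Reachability makes both trips possible from every state-action pair.
Without reachability, an unreachable mode supplies a feasible half-line.
This proves the equivalence of \cite{FML} with no assumption on the
spectrum of $A$.

We leave open how to enforce the condition of Corollary~\ref{cor:loops}
without a model, and what should replace loops when the dynamics are
stochastic.

\appendix[Reachability]

The following facts are standard; the second is one direction of the
Hautus test \cite{Hautus}.

\begin{lemma}\label{lem:reach}
If $(A,B)$ is reachable, any state can be steered to any state in $n$
steps. Otherwise, there are $\mu\in\mathbb C$ and a nonzero
$v\in\mathbb C^n$ with $v\tp A=\mu v\tp$ and $v\tp B=0$.
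\end{lemma}

\begin{proof}
We have $x_n=A^nx_0+\sum_{t=0}^{n-1}A^{n-1-t}Bu_t$, and under
reachability the sum takes every value in $\R^n$. Otherwise, the subspace
\[
\{v\in\mathbb C^n:\ v\tp A^jB=0\text{ for }0\le j<n\}
\]
is nonzero. By the Cayley--Hamilton theorem it is invariant under $A\tp$,
so it contains an eigenvector of $A\tp$.
\end{proof}

\end{document}
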